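\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{The limit of aggregation for explicit 0--1 linearizations of quadratic unconstrained binary optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An explicit linearization of the quadratic unconstrained binary optimization problem (QUBO) uses the $n$ original variables, a variable for each product, and no others. Punnen and Kaur showed that $2n$ aggregated constraints suffice. We determine, up to a constant factor, how many are necessary when the product variables may be binary and the coefficients are arbitrary real numbers. We prove that $m$ valid linear inequalities can enforce only those products that meet one set of $O(m)$ variables. Hence, for every support graph, the smallest precise model has $\Theta(\tau)$ general constraints, where $\tau$ is the vertex cover number. The lower bound holds for polynomials of any fixed degree, and for optimality restricted QUBO models that depend only on the signs of the cost matrix. For almost every $\pm1$ cost matrix, $\Omega(n)$ constraints are needed even by a model built for that matrix, if it must be correct for all linear terms. We also show that describing the cuts of the complete graph in binary edge variables takes $\Theta(n)$ inequalities. The proofs combine a restriction lemma for non-negative polynomials with the recent solution of the Koml\'os conjecture.
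\end{abstract}

\section{Introduction}

Given a symmetric $n\times n$ matrix $Q=(q_{ij})$ with zero diagonal and a vector $c\in\mathbb{R}^n$, the {\it quadratic unconstrained binary optimization problem} (QUBO) is
\begin{align*}
\text{Maximize}\quad & x^TQx+c^Tx\\
\text{Subject to:}\quad & x\in\{0,1\}^n.
\end{align*}
Its {\it support graph} $G$ has vertex set $[n]=\{1,\ldots,n\}$ and an edge $ij$ whenever $q_{ij}\ne0$. An {\it explicit linearization} replaces each product $x_ix_j$ by a variable $y_{ij}$ and ties $y$ to $x$ by linear constraints. In this paper the term always means that there are no further variables. Constraints other than bounds and integrality are called {\it general}. Following Punnen and Kaur~\cite{pk}, a model is {\it precise} if $y_{ij}=x_ix_j$ at every feasible point. It is {\it optimality restricted} if correctness is promised only at an optimum.

The classical models of Watters~\cite{watters} and of Glover and Woolsey~\cite{gw} spend two or three general constraints on each product. Some of these can be added together without harm~\cite{gw1}. Punnen and Kaur~\cite{pk} developed this idea systematically. They obtained precise models with $2n$ general constraints, valid for all positive multipliers. This leads to the question of how far aggregation can go.

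There are reasons to expect a much smaller number once the $y_{ij}$ are binary, as in the model of Watters, and large multipliers are allowed. It has been known since Mathews~\cite{mathews} that large multipliers can merge many integer equations into one. With binary slack variables, all of the linearization constraints collapse to a single equation. Without slack variables, three inequalities still linearize a whole star, however many edges it has. In a neighbouring problem, unrestricted real coefficients reduce the number of inequalities needed for the integer points of a simplex from linear to logarithmic~\cite{akw}.

Lower bounds for descriptions of integer sets go back to Jeroslow~\cite{jer} and Chv\'atal and Hammer~\cite{ch}. They are now studied under the name of relaxation complexity~\cite{kw}. The usual method finds many infeasible points, no two of which can be cut off by the same valid inequality. For our question, setting $y=0$ in a precise model describes the stable sets of $G$. So the threshold number of $G$, in the sense of~\cite{ch}, is a lower bound. This settles the case of a matching, but it gives the bound $1$ for a complete graph. We know of no earlier bound that grows with $n$ for the complete graph, binary product variables and arbitrary coefficients.

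We show that stars are essentially all that aggregation can exploit. Given any $m$ valid inequalities, there is a set $H$ of $O(m)$ vertices such that no product outside $H$ is enforced at all. That is, for each edge $ij$ that misses $H$, all eight values of $(x_i,x_j,y_{ij})$ occur at feasible binary points (Theorem~\ref{thm:main}). The same is true for products of any fixed number of variables. It follows that the smallest precise model has $\Theta(\tau(G))$ general constraints for every graph $G$, where $\tau(G)$ is the vertex cover number (Theorem~\ref{thm:tau}). In particular, on complete graphs the models of~\cite{pk} are within a constant factor of the best possible. Neither integrality, nor large multipliers, nor other valid inequalities change the order of growth. Our constants are very large, so the results should be read asymptotically.

The proof views a valid inequality as a non-negative polynomial on the cube and then restricts variables, as Chan, Lee, Raghavendra and Steurer~\cite{clrs} do for linear programming relaxations. We fix $O(m)$ variables so that each remaining one has little effect on the constraints. We then round a fractional point by the Koml\'os theorem of Guo, Fang and Lu~\cite{gfl}. Two ingredients make this work. The first is that a constraint forces only a constant expected number of variables to be fixed, whatever the sizes of its coefficients. The second is a choice of fractional point that leaves enough room in the unit box to compensate for the rounding of $x$.

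Sections~\ref{s2} and~\ref{s3} give the definitions and the upper bound, and Section~\ref{s4} proves the lower bound. Section~\ref{s5} treats optimality restricted models. Section~\ref{s6} covers cuts, and shows that the lower bound fails if slack variables or a matrix inequality are allowed.

\section{Basic explicit models}\label{s2}

Let $d\ge2$ and let $\cE$ be a family of subsets of $[n]$, each of size between $2$ and $d$. For QUBO, $d=2$ and $\cE$ is the edge set of $G$. Write $x^S=\prod_{i\in S}x_i$. A point $(x,y)\in\{0,1\}^n\times\{0,1\}^{\cE}$ is {\it consistent} if $y_S=x^S$ for all $S\in\cE$. A linear inequality in $(x,y)$, with real coefficients, is {\it valid} if all consistent points satisfy it.

An {\it explicit model} is a finite system of valid inequalities, its general constraints, in the binary variables $(x,y)$. It is {\it precise} if all its feasible points are consistent. Let $\mu(\cE)$ be the least number of general constraints in a precise model. Let $\tau(\cE)$ be the least size of a set that meets every member of $\cE$.

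These conventions lose nothing for lower bounds. The infeasibility of a binary point does not depend on whether some $y_S$ are declared continuous, and the bad points we construct are binary. If a model has both $y_{ij}$ and $y_{ji}$, as in~\cite{pk}, we substitute one variable for the two. After this substitution every valid equation is trivial, because distinct monomials are linearly independent on the cube. Thus our lower bounds apply to such models too, even if equations are not counted.

In this notation the standard linearization~\cite{gw} is
\begin{align*}
\text{GW:\quad Maximize}\quad &2\sum_{ij\in\cE}q_{ij}y_{ij}+c^Tx\\
\text{Subject to:}\quad &y_{ij}\le x_i,\quad y_{ij}\le x_j,\quad x_i+x_j-y_{ij}\le1\quad\text{for all }ij\in\cE,\\
&x,y\text{ binary}.
\end{align*}
The LP relaxation of a model replaces each binary restriction by the interval $[0,1]$. For GW its value is the roof duality bound~\cite{hhs}.

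\section{Weighted aggregation over a vertex cover}\label{s3}

Call $\cE$ {\it closed} if it contains every subset of size at least two of each of its members. The edge set of a graph is closed. Let $\cE$ be closed, and let $C$ be a set of $\tau(\cE)$ indices that meets all its members. Assign each $S\in\cE$ to one index of $S\cap C$, and let $\cE_i$ consist of the sets assigned to $i$. Give the members of $\cE_i$ distinct multipliers $\omega_S\in\{1,2,4,\ldots\}$, and write $y_{\{j\}}=x_j$. The model VC has the following three constraints for each $i\in C$:
\begin{align}
\sum_{S\in\cE_i}\omega_S\,(y_S-x_i)&\le0,\label{vc1}\\
\sum_{S\in\cE_i}\omega_S\,(y_S-y_{S\setminus\{i\}})&\le0,\label{vc2}\\
\sum_{S\in\cE_i}\omega_S\,(x_i+y_{S\setminus\{i\}}-y_S-1)&\le0.\label{vc3}
\end{align}
These are Glover's inequalities~\cite{glover} for the product of $x_i$ with a bounded expression, here a number written in base two. For graphs, they are weighted aggregations of the kind studied in~\cite{pk}.

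\begin{theorem}\label{thm:vc}
If $\cE$ is closed, then VC is precise. Hence $\mu(\cE)\le3\tau(\cE)$.
\end{theorem}
\begin{proof}
Every summand is non-positive at a consistent point, so the constraints are valid. Consider a feasible point. If $x_i=0$, then \eqref{vc1} gives $y_S=0$ for all $S\in\cE_i$. If $x_i=1$, then \eqref{vc2} and \eqref{vc3} give $\sum\omega_Sy_S=\sum\omega_Sy_{S\setminus\{i\}}$. Binary expansions are unique, so $y_S=y_{S\setminus\{i\}}$ for all $S\in\cE_i$. In both cases $y_S=x_iy_{S\setminus\{i\}}$, and induction on $|S|$ gives $y_S=x^S$.
\end{proof}

Punnen and Kaur~\cite{pk} preserve the LP bound by using dual variables as multipliers. We can use their device in a separate constraint. Zero dual values then do not affect precision.

\begin{theorem}\label{thm:lp}
Every instance $(Q,c)$ of QUBO has a precise model with at most $3\tau(G)+1$ general constraints whose LP relaxation has the same value as that of GW.
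\end{theorem}
\begin{proof}
Write $z=(x,y)$. Let $f(z)$ be the objective function of GW and $Mz\le b$ its general constraints. By LP duality there is $u\ge0$ for which the LP value of GW equals the maximum of $f(z)+u^T(b-Mz)$ over the unit box. Add the constraint $u^TMz\le u^Tb$ to VC. The LP value is now at most that of GW. It is also at least that of GW, since every general constraint is a non-negative combination of the rows of $Mz\le b$.
\end{proof}

\section{A lower bound for precise models}\label{s4}

All polynomials below are multilinear and have degree at most $d$. We call a polynomial {\it non-negative} if it is non-negative at all binary points. Write a valid inequality with right-hand side ``$\ge0$'' and replace each $y_S$ by $x^S$. This gives a non-negative polynomial $g=\sum_Sg_Sx^S$. Conversely, for a vector $w=(w_S)_{|S|\le d}$ with $w_\emptyset=1$, put
\[
g[w]=\sum_Sg_Sw_S .
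\]

For $H\subseteq[n]$ and $\rho\in\{0,1\}^H$, let $g|_\rho$ be the polynomial obtained by setting $x_i=\rho_i$ for $i\in H$. Its variables are indexed by $F=[n]\setminus H$. A binary vector $w=(w_S)_{S\subseteq F,\,|S|\le d}$ with $w_\emptyset=1$ defines the binary point
\begin{equation}\label{lift}
x_i=\rho_i\ \ (i\in H),\qquad x_i=w_{\{i\}}\ \ (i\in F),\qquad y_S=\rho^{S\cap H}\,w_{S\setminus H}\ \ (S\in\cE).
\end{equation}
At this point, the affine function that corresponds to $g$ has the value $g|_\rho[w]$. Our task is therefore to choose $\rho$, and a vector $w$ that violates a product, so that $g|_\rho[w]\ge0$ for every constraint $g$.

\subsection{Fixing a linear number of variables}

Fix $0<\lambda\le1/2$, and put $\sigma^2=\lambda(1-\lambda)$ and $\kappa=(9/\lambda)^d$. Expand a polynomial about the point $\lambda\one$:
\begin{equation}\label{taylor}
g=\sum_Rg^{(R)}\prod_{i\in R}(x_i-\lambda),\qquad g^{(R)}=\sum_{S\supseteq R}g_S\lambda^{|S|-|R|}.
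\end{equation}
Let the $x_i$ be independent, each equal to $1$ with probability $\lambda$. The products in \eqref{taylor} are orthogonal. So the mean and the second moment of $g$ are
\[
A(g)=g^{(\emptyset)},\qquad N(g)=\sum_R\sigma^{2|R|}\bigl(g^{(R)}\bigr)^2 .
\]
Define the influence of $j$ and the total influence by
\[
\Inf_j(g)=\sum_{R\ni j}\sigma^{2|R|}\bigl(g^{(R)}\bigr)^2,\qquad I(g)=\sum_j\Inf_j(g).
\]
Note that $I(g)\le dN(g)$. Also, $A(g)>0$ whenever $g$ is non-negative and not identically zero. For the zero polynomial, every ratio with $A(g)$ in its denominator is taken to be $0$.

\begin{lemma}\label{lem:moment}
If $g$ is non-negative, then $N(g)\le\kappa A(g)^2$.
\end{lemma}
\begin{proof}
The hypercontractive inequality for $\lambda$-biased variables states that $\E g^4\le(9/\lambda)^d(\E g^2)^2$ for every polynomial of degree at most $d$ \cite[Chapter~10]{od}. H\"older's inequality gives $(\E g^2)^3\le(\E|g|)^2\,\E g^4$. Combine the two and use $\E|g|=A(g)$.
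\end{proof}

Consider the following {\it fixing process}. At step $t=0,1,\ldots$, a rule that sees only the values drawn so far either stops or selects a free index $j_t$. In the second case, $x_{j_t}$ is set to $1$ with probability $\lambda$ and to $0$ otherwise, independently of the past. Let $T$ be the number of variables fixed.

Fixing influential variables is the idea behind the regularity lemma of Diakonikolas, Servedio, Tan and Wan~\cite{dstw}. Yehuda and Yehudayoff~\cite{yy} use a related decomposition for many linear forms at once. We need a version with no logarithmic loss, and the next lemma provides it.

\begin{lemma}\label{lem:life}
Let $g$ be non-negative, and let $g_t$ be its restriction after $t$ steps of any fixing process. Then
\[
\E\sum_{t<T}\frac{\Inf_{j_t}(g_t)}{A(g_t)^2}\le16d\kappa^2 .
\]
\end{lemma}
\begin{proof}
We use induction on the number of variables. There is nothing to prove if there are none, or if $g=0$.

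Setting $x_j=\zeta$ replaces $g^{(R)}$ by $g^{(R)}+(\zeta-\lambda)g^{(R\cup\{j\})}$ for each $R$ not containing $j$. For random $\zeta$, the new coefficient has mean $g^{(R)}$ and mean square $(g^{(R)})^2+\sigma^2(g^{(R\cup\{j\})})^2$. Hence $A(g_t)$ and $N(g_t)$ are martingales, and step $t$ lowers $I(g_t)$ by exactly $\Inf_{j_t}(g_t)$ in conditional expectation.

Let $s$ be the first time $t\le T$ at which $A(g_t)<A(g)/2$, and let $s=T$ if there is no such time. By optional stopping and Lemma~\ref{lem:moment},
\[
\E\sum_{t<s}\frac{\Inf_{j_t}(g_t)}{A(g_t)^2}\le\frac{4}{A(g)^2}\,\E\sum_{t<s}\Inf_{j_t}(g_t)\le\frac{4I(g)}{A(g)^2}\le4d\kappa .
\]
Moreover, $\E A(g_s)=A(g)$ and $\E\bigl[A(g_s)^2\bigr]\le\E N(g_s)=N(g)\le\kappa A(g)^2$. The Paley--Zygmund inequality gives
\[
\Pr\bigl[A(g_s)\ge A(g)/2\bigr]\ge\frac1{4\kappa},
\]
and on this event $s=T$.

If $s<T$, then $s\ge1$, and the remaining steps form a fixing process for the non-negative polynomial $g_s$ in fewer variables. By induction, their conditional expected contribution is at most $16d\kappa^2$. The total is at most
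\[
4d\kappa+\Bigl(1-\frac1{4\kappa}\Bigr)16d\kappa^2=16d\kappa^2 .\qedhere
\]
\end{proof}

Call non-negative polynomials $g_1,\ldots,g_m$ {\it $\eta$-regular} if
\begin{equation}\label{regular}
\sum_{k=1}^m\left(\frac{g_k^{(R)}}{A(g_k)}\right)^{2}\le\eta^2\quad\text{for every }R\ne\emptyset .
\end{equation}

\begin{lemma}\label{lem:fix}
Let $g_1,\ldots,g_m$ be non-negative and let $\eta>0$. There are a set $H$ with $|H|\le16d\kappa^3m/\eta^2$ and a vector $\rho\in\{0,1\}^H$ such that $g_1|_\rho,\ldots,g_m|_\rho$ are $\eta$-regular.
\end{lemma}
\begin{proof}
Run the fixing process with the following rule. Select the first free index $j$ for which the current polynomials satisfy
\[
\sum_k\frac{\Inf_j(g_k)}{A(g_k)^2}>\frac{\eta^2}{\kappa},
\]
and stop if there is none. Summing Lemma~\ref{lem:life} over $k$ gives $(\eta^2/\kappa)\,\E T\le16d\kappa^2m$. So some outcome fixes at most $16d\kappa^3m/\eta^2$ variables.

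Consider the final polynomials for this outcome. Let $R$ be a set of free indices with $1\le|R|\le d$, and let $j\in R$. Since $\sigma^{2|R|}\ge(\lambda/2)^d\ge1/\kappa$, we have $(g_k^{(R)})^2\le\kappa\Inf_j(g_k)$. Now \eqref{regular} follows from the stopping condition.
\end{proof}

\subsection{Rounding the remaining variables}

The following is the Koml\'os conjecture, proved by Guo, Fang and Lu~\cite[Theorem~1.1]{gfl} with the constant $3\sqrt{2\pi}<8$. Karingula and Lovett~\cite{kl} gave an elementary proof with the constant $36$. Using it instead would change only our constants.

\begin{theorem}[\cite{gfl}]\label{thm:komlos}
For all $v_1,\ldots,v_p\in\mathbb{R}^m$ of Euclidean norm at most $1$, there are signs $\varepsilon_i\in\{-1,1\}$ with $\|\sum_i\varepsilon_iv_i\|_\infty\le8$.
\end{theorem}

The passage from signs to rounding is due to Lov\'asz, Spencer and Vesztergombi~\cite{lsv}.

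\begin{lemma}\label{lem:lsv}
Let $v_1,\ldots,v_p$ have Euclidean norm at most $\beta$, and let $t\in[0,1]^p$. There is $w\in\{0,1\}^p$ with $\|\sum_i(w_i-t_i)v_i\|_\infty\le8\beta$.
\end{lemma}
\begin{proof}
Suppose first that all $t_i$ are multiples of $2^{-r}$, where $r\ge1$. Apply Theorem~\ref{thm:komlos} to the vectors $v_i$ for which $2^rt_i$ is odd, and add $\varepsilon_i2^{-r}$ to these $t_i$. The new coordinates lie in $[0,1]$ and are multiples of $2^{-(r-1)}$. The error is at most $8\beta2^{-r}$. Repeating this step gives a binary vector with total error at most $8\beta$. The general case follows by taking limits, as there are finitely many choices of $w$.
\end{proof}

Regularity controls the coefficients $g^{(R)}$, whereas rounding $w_R$ alone changes $g[w]$ by a multiple of $g_R$. The latter can be far larger. We therefore accompany each change of $w_R$ by a change of all $w_S$ with $S\supset R$, chosen so that the net effect is a multiple of $g^{(R)}$. If we started at the natural point $w_S=\lambda^{|S|}$, these changes could push $w_S$ below zero. So we first mix that point with the all-ones vector. The mixing creates room in the box. Since $g(\one)\ge0$, it costs at most a fixed fraction of the slack in any constraint.

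The polynomials $h_1,h_2$ in the next lemma are needed only in Section~\ref{s5}.

\begin{lemma}\label{lem:round}
Let $0<\theta\le1/2$, $\lambda=\theta/(2d)$, $L=17d+1$ and $\eta=1/(2L)$. Let $g_1,\ldots,g_m$ be $\eta$-regular, with variables indexed by $F$. Let $h_1,h_2$ be polynomials in the same variables, and let $\beta_1,\beta_2>0$ satisfy $|h_l^{(R)}|\le\beta_l$ for all $R\ne\emptyset$. Then there is a binary vector $w=(w_S)_{S\subseteq F,\,|S|\le d}$ with $w_\emptyset=1$ such that
\begin{align}
&g_k[w]\ge0&&\text{for }k=1,\ldots,m,\label{feas}\\
&\bigl|h_l[w]-\theta h_l(\one)-(1-\theta)A(h_l)\bigr|\le L\beta_l&&\text{for }l=1,2.\label{track}
\end{align}
Moreover, any $d+1$ of the coordinates $w_S$ with $S\ne\emptyset$ may be given prescribed binary values.
\end{lemma}
\begin{proof}
For $S\ne\emptyset$, let $v_S\in\mathbb{R}^{m+2}$ have the entries $g_k^{(S)}/A(g_k)$ for $k=1,\ldots,m$ and $\eta h_l^{(S)}/\beta_l$ for $l=1,2$. By \eqref{regular}, $\|v_S\|_\infty\le\eta$ and $\|v_S\|_2\le2\eta$.

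We define $w_S\in\{0,1\}$ and $\xi_S\in[-1,1]$ for the sets of size $s=1,\ldots,d$ in turn. Suppose that all smaller non-empty sets have been treated. For $|S|=s$, put
\[
t_S=\theta+(1-\theta)\lambda^{s}+\sum_{\emptyset\ne R\subsetneq S}\lambda^{s-|R|}\xi_R .
\]
Then
\[
|t_S-\theta|\le(1+\lambda)^s-1\le e^{\theta/2}-1\le\theta ,
\]
so $t_S\in[0,1]$. Give the prescribed coordinates of this size their values. Round the other $t_S$ of this size to $w_S$ by Lemma~\ref{lem:lsv}, using the vectors $v_S$. In both cases set $\xi_S=w_S-t_S$, which lies in $[-1,1]$.

Each of the $d$ applications of Lemma~\ref{lem:lsv} has error at most $16\eta$. Each prescribed coordinate adds at most $\eta$. Hence
\begin{equation}\label{err}
\Bigl\|\sum_{S\ne\emptyset}\xi_Sv_S\Bigr\|_\infty\le16d\eta+(d+1)\eta=L\eta=\frac12 .
\end{equation}
By construction, for every $S$, including the empty set,
\[
w_S=\theta+(1-\theta)\lambda^{|S|}+\sum_{\emptyset\ne R\subseteq S}\lambda^{|S|-|R|}\xi_R .
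\]
Multiply by the coefficient $g_S$ of any polynomial $g$ and sum over $S$. By \eqref{taylor},
\begin{equation}\label{identity}
g[w]=\theta g(\one)+(1-\theta)A(g)+\sum_{R\ne\emptyset}\xi_Rg^{(R)} .
\end{equation}
For $g=g_k$, the first term is non-negative and the second is at least $A(g_k)/2$. The third is at least $-A(g_k)/2$ by \eqref{err}. This proves \eqref{feas}. For $g=h_l$, the third term has absolute value at most $L\beta_l$ by \eqref{err}, which proves \eqref{track}.
\end{proof}

\subsection{The products that a model can enforce}

Put $C_d=64d(17d+1)^2(36d)^{3d}$.

\begin{theorem}\label{thm:main}
Let all members of $\cE$ have size at most $d$, and consider any explicit model with $m$ general constraints. There is a set $H\subseteq[n]$ with $|H|\le C_dm$ that has the following property. For each $S\in\cE$ with $S\cap H=\emptyset$, every binary assignment to the variables $(x_i)_{i\in S}$ and $y_S$ extends to a feasible point of the model.
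\end{theorem}
\begin{proof}
Take $\theta=1/2$, and let $\lambda$ and $\eta$ be as in Lemma~\ref{lem:round}. Then $\kappa=(36d)^d$ and $16d\kappa^3/\eta^2=C_d$. Apply Lemma~\ref{lem:fix} to the polynomials of the constraints to obtain $H$ and $\rho$.

Let $S\in\cE$ be disjoint from $H$. Apply Lemma~\ref{lem:round} to the restricted polynomials, with $h_1=h_2=0$. Prescribe $w_{\{i\}}$ for $i\in S$, and $w_S$, according to the given assignment. The point \eqref{lift} is feasible by \eqref{feas}, and it extends the assignment.
\end{proof}

\begin{theorem}\label{thm:tau}
If all members of $\cE$ have size at most $d$, then $\mu(\cE)\ge\tau(\cE)/C_d$. If $\cE$ is also closed, then
\[
\tau(\cE)/C_d\le\mu(\cE)\le3\tau(\cE).
\]
In particular, the smallest precise model of a QUBO with support graph $G$ has $\Theta(\tau(G))$ general constraints.
\end{theorem}
\begin{proof}
In a precise model, no feasible point has $y_S=1$ and $x_i=0$ for some $i\in S$. So the set $H$ of Theorem~\ref{thm:main} meets every $S\in\cE$. The upper bound is Theorem~\ref{thm:vc}.
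\end{proof}

\section{Optimality restricted variations}\label{s5}

We now return to QUBO. Call an explicit model {\it optimality restricted for $Q$} if, with the objective function of GW, it has the correct optimal value for every linear term $c$. Any binary $x$ is optimal for a suitable $c$. So this condition says that
\begin{equation}\label{or}
2\sum_{ij\in\cE}q_{ij}y_{ij}\le x^TQx\quad\text{at every feasible point }(x,y).
\end{equation}
Some freedom in the objective function is needed for the question to make sense. If both $Q$ and $c$ are fixed, one valid inequality that bounds the objective function by its maximum already gives the correct value.

\subsection{Models that depend on the sign pattern}

Once their multipliers are chosen, the constraints of the optimality restricted models in~\cite{pk} depend on $Q$ only through the signs of its entries. Such models can save at most a constant factor over precise ones.

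\begin{theorem}\label{thm:sign}
Suppose that an explicit model is optimality restricted for every symmetric matrix with the same sign pattern as $Q$. Then it has at least $\tau(G)/C_2$ general constraints.
\end{theorem}
\begin{proof}
Otherwise some edge $ij$ misses the set $H$ of Theorem~\ref{thm:main}. If $q_{ij}>0$, take a feasible point with $x_i=x_j=0$ and $y_{ij}=1$. If $q_{ij}<0$, take one with $x_i=x_j=1$ and $y_{ij}=0$. In either case $q_{ij}(y_{ij}-x_ix_j)>0$. Multiplying $q_{ij}$ and $q_{ji}$ by a large positive number keeps the sign pattern and violates \eqref{or}.
\end{proof}

\subsection{Models built for one cost matrix}

A model may also use the magnitudes in $Q$, and it may let errors in different products cancel. For a typical dense matrix this does not help.

\begin{theorem}\label{thm:random}
There is an absolute constant $\alpha>0$ with the following property. Let the entries $q_{ij}$, $i<j$, be independent and uniform on $\{-1,1\}$. With probability tending to $1$ as $n\to\infty$, every explicit model with at most $\alpha n$ general constraints, even one chosen after $Q$, has a feasible point with
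\[
2\sum_{i<j}q_{ij}y_{ij}\ge x^TQx+\alpha n^{3/2}.
\]
In particular, no such model is optimality restricted for $Q$.
\end{theorem}
\begin{proof}
For $S\subseteq[n]$, let $W(S)$ be the sum of $q_{ij}$ over the pairs $i<j$ in $S$. Put
\[
\theta=10^{-6},\qquad\delta=\theta^2/4096,\qquad\Delta=\theta n^{3/2}/32 .
\]
We first show that the following hold with probability tending to $1$.
\begin{enumerate}
\item[(a)] Some set $U$ has $W(U)\ge n^{3/2}/8$.
\item[(b)] $|W(S')-W(S)|\le\Delta$ whenever $S\subseteq S'$ and $|S'\setminus S|\le\delta n$.
\item[(c)] $W(S)\le\Delta$ whenever $|S|\le2\theta n$.
\end{enumerate}

For (a), let $V=\{1,\ldots,\lfloor n/2\rfloor\}$. For $j\notin V$ let $s_j=\sum_{i\in V}q_{ij}$, and let $B=\{j\notin V:s_j>0\}$. Then
\[
W(V\cup B)=W(V)+W(B)+\sum_{j\notin V}\max\{s_j,0\}.
\]
The set $B$ is independent of the entries with both indices outside $V$. So the first two terms have mean zero, and the third has mean $(1+o(1))n^{3/2}/(4\sqrt\pi)$. Each term has variance $O(n^2)$. Since $4\sqrt\pi<8$, Chebyshev's inequality gives (a).

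In (b), the difference is a sum of at most $\delta n^2$ independent signs. By Hoeffding's inequality, each of the at most $3^n$ pairs fails with probability at most $2e^{-2n}$. In (c), $W(S)$ is a sum of at most $2\theta^2n^2$ signs, so each set fails with probability at most $e^{-n/4096}$. There are at most $(e/(2\theta))^{2\theta n}\le e^{n/30000}$ such sets. Union bounds give (b) and (c).

Now fix $Q$ satisfying (a)--(c), and take a model with $m\le\alpha n$ constraints. Let $d=2$, $\lambda=\theta/4$, $L=35$ and $\eta=1/70$. Set $x_i=0$ for all $i\notin U$, and apply Lemma~\ref{lem:fix} to the resulting polynomials. If $\alpha$ is small enough, this fixes a set $H\subseteq U$ with $|H|\le\delta n$. Let $P\subseteq H$ be the set of indices fixed to $1$, and let $F=U\setminus H$.

Let $h_1$ be the restriction of $\sum_{i<j}q_{ij}x_ix_j$ under all these fixings, and let $h_2=\sum_{i\in F}x_i$. We may take $\beta_1=n$ and $\beta_2=1$. Lemma~\ref{lem:round} gives a vector $w$. Formula \eqref{lift}, applied to all the fixed variables, turns it into a feasible point $(x,y)$.

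By (b), both $h_1(\one)=W(P\cup F)$ and $W(F)$ are at least $W(U)-\Delta$, which is positive. Let $X$ contain each element of $F$ independently with probability $\lambda$. Using (b) again,
\[
A(h_1)=\E\,W(P\cup X)\ge\E\,W(X)-\Delta=\lambda^2W(F)-\Delta\ge-\Delta .
\]
Since $\theta W(U)\ge4\Delta$, inequality \eqref{track} gives
\[
\sum_{i<j}q_{ij}y_{ij}=h_1[w]\ge\theta\bigl(W(U)-\Delta\bigr)-(1-\theta)\Delta-35n\ge3\Delta-35n .
\]
By \eqref{track} for $h_2$, the number of ones in $x$ is at most $\delta n+(\theta+\lambda)n+35$. This is at most $2\theta n$ for large $n$, so (c) gives $x^TQx\le2\Delta$. Therefore
\[
2\sum_{i<j}q_{ij}y_{ij}-x^TQx\ge4\Delta-70n .
\]
For large $n$ this is at least $\alpha n^{3/2}$, provided that we also take $\alpha\le\theta/16$.
\end{proof}

\section{Other models}\label{s6}

\subsection{Cut variables}

QUBO is often written as a maximum cut problem on the complete graph with vertices $0,1,\ldots,n$. The cuts are the edge vectors $z$ with $z_{0i}=x_i$ and $z_{ij}=x_i+x_j-2x_ix_j$ for some binary $x$. A general binary vector $z$ corresponds to half-integral product variables, so this case does not follow from Theorem~\ref{thm:tau}. The same method applies.

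\begin{theorem}\label{thm:cut}
The least number of linear inequalities in the edge variables whose binary solutions are exactly the cuts of $K_{n+1}$ is $\Theta(n)$.
\end{theorem}
\begin{proof}
For each $i=1,\ldots,n-1$, take the four linear inequalities
\[
\Bigl|\sum_{j>i}2^j(z_{ij}-z_{0j})\Bigr|\le2^{n+1}z_{0i},\qquad
\Bigl|\sum_{j>i}2^j(z_{ij}+z_{0j}-1)\Bigr|\le2^{n+1}(1-z_{0i}).
\]
For binary $z$, they say that $z_{ij}=z_{0j}$ for all $j>i$ when $z_{0i}=0$, and that $z_{ij}=1-z_{0j}$ for all $j>i$ when $z_{0i}=1$. This gives the upper bound.

For the lower bound, $m$ inequalities that hold for all cuts give $m$ non-negative quadratic polynomials in $x$. Apply Lemma~\ref{lem:fix} with $d=2$, $\lambda=1/2$ and $\eta=1/11$. We obtain $H$ and $\rho$ with $|H|=O(m)$. Let $g_1,\ldots,g_m$ be the restricted polynomials. Suppose that $F=[n]\setminus H$ contains two indices $a$ and $b$.

Put $r_0=1$, and $r_h=1-2\rho_h$ for $h\in H$. Given arbitrary signs $s_R$ for the sets $R\subseteq F$ of size one or two, define a binary vector $z$ by
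\[
1-2z_{hh'}=r_hr_{h'},\qquad1-2z_{hi}=r_hs_{\{i\}},\qquad1-2z_{ij}=s_{\{i,j\}},
\]
where $h,h'\in H\cup\{0\}$ and $i,j\in F$. The slack of the $k$th inequality at $z$ is an affine function of the $s_R$. It equals $g_k(x)$ when $s_R=\prod_{i\in R}(1-2x_i)$. By \eqref{taylor} and linear independence, it is
\[
A(g_k)+\sum_{R\ne\emptyset}(-1/2)^{|R|}g_k^{(R)}s_R .
\]
Set $s_{\{a\}}=s_{\{b\}}=1$ and $s_{\{a,b\}}=-1$. Choose the other signs by Theorem~\ref{thm:komlos}, applied to the vectors with entries $(-1/2)^{|R|}g_k^{(R)}/(\eta A(g_k))$. Each slack is then at least $A(g_k)(1-3\eta-8\eta)=0$. But $z$ contains exactly one edge of the triangle $0ab$, so it is not a cut. Thus an exact description has $|H|\ge n-1$, and $m=\Omega(n)$.
\end{proof}

\subsection{Slack variables and matrix inequalities}

Theorem~\ref{thm:tau} assumes that there are no extra variables and that the constraints are linear. Neither assumption can be dropped.

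First, add a binary slack variable to each general constraint of GW. At a binary point, each of the resulting equations has an integer residual of absolute value at most $2$. Their sum with multipliers $1,3,9,\ldots$ is therefore a single equation equivalent to all of them. This is classical aggregation in the manner of~\cite{mathews}.

Second, one small convex constraint is enough. Let $Y$ be the symmetric binary matrix with diagonal $x$ and off-diagonal entries $y_{ij}$. It is known that a linear matrix inequality of order $n+1$ forces $Y=xx^T$; see~\cite{ds}. Large multipliers reduce the order to three.

\begin{theorem}\label{thm:lmi}
Let $\Gamma=2^{2n+8}$, and let $a_i=\Gamma^i$ and $b_i=2^i$ for $i\in[n]$. A symmetric binary matrix $Y$ with diagonal $x$ equals $xx^T$ if and only if
\[
\begin{pmatrix}1&a^Tx&b^Tx\\a^Tx&a^TYa&a^TYb\\b^Tx&a^TYb&b^TYb\end{pmatrix}\succeq0 .
\]
\end{theorem}
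\begin{proof}
The condition is clearly necessary. Conversely, let $D=Y-xx^T$. This matrix has zero diagonal and entries in $\{0,\pm1\}$. Taking the Schur complement gives
\[
(a^TDb)^2\le(a^TDa)(b^TDb).
\]
Suppose that $D\ne0$, and let $r$ be the largest index of a non-zero row. Then $(Db)_r$ is a non-zero integer, and $|(Db)_i|<2^{n+1}$ for all $i$. Hence
\[
|a^TDb|\ge\Gamma^r-2^{n+2}\Gamma^{r-1}\ge\Gamma^r/2 .
\]
Since the diagonal of $D$ vanishes, $|a^TDa|\le2\sum_{j<i\le r}\Gamma^{i+j}\le8\Gamma^{2r-1}$. Also $|b^TDb|\le4^{n+1}$. The product of the last two bounds is $\Gamma^{2r}/8$, which is less than $(a^TDb)^2$. This is a contradiction.
\end{proof}

\section*{Conclusion}

A precise explicit linearization of QUBO needs $\Theta(\tau(G))$ general constraints when the product variables are binary and the coefficients are unrestricted. On complete graphs, the selective aggregations of~\cite{pk} therefore already have the optimal order, and they reach it with unit multipliers.

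Several questions remain. The constant $C_2$ is about $2\times10^{16}$, so our bound says nothing at practical sizes, and we have not tried to optimize it. For optimality restricted models built for one matrix, we proved a linear bound for almost all $\pm1$ matrices but not for every matrix. The matrix with all off-diagonal entries equal to $-1$ is a natural open case. Our proofs also do not cover additional continuous variables or side constraints on $x$.

\end{document}
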